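# Learning Graph ARMA Spectra from Incomplete Realizations at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph ARMA models describe the joint power spectral density of a signal on $N$ nodes and $T$ time instants with a small number $d$ of parameters. We determine how accurately this spectrum can be learnt from $L$ realizations whose entries are each observed with probability $\rho$. For a spectrum bounded by $H$, least-squares projection onto the model has squared error $O\big(H^2[d\log(e+NT/d)+\log(1/\delta)]/(\rho^2L)\big)$ with probability $1-\delta$. The previous bound was of order $H^2N^2T^2/(L\delta)$ and required complete data, a nondegenerate parametrization and large $L$. For balanced model orders, we prove a matching lower bound on every graph with distinct Laplacian eigenvalues. When the autoregressive response has bounded dynamic range, the rate is free of $N$ and $T$, and it is attained by a fitting algorithm of nearly linear cost in $NT$.

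## I. Introduction

Records collected over a network, such as temperatures or infection counts, are correlated across both nodes and time, and they usually contain gaps. Under joint stationarity, the correlations are described by the joint power spectral density (JPSD), which also determines the best way of filling the gaps. A graph ARMA model replaces the $NT$ values of the JPSD by $d$ coefficients. One would therefore like the estimation error to be governed by $d$ rather than by $NT$.

Güneyi, Yaldız, Canbolat and Vural [1] estimate the JPSD $h^0$ by projecting an empirical spectrum onto the set of graph ARMA spectra. Their main result, [1, Theorem 1], bounds the error of the projection $h_{\zeta^\star}$, with probability $1-\delta$, by

$$\|h_{\zeta^\star}-h^0\|^2=O\!\left(\frac{H^2N^2T^2}{L\delta}\right).\tag{1}$$

Here $H$ bounds the spectrum. Their statement substitutes $H=O(d^2)$ and so displays a factor $d^4$. The analysis assumes complete realizations and nonvanishing tangents, and its last step takes $L=\Omega((NT)^{5/2}d^4)$. It concerns the global minimizer of a nonconvex problem, and it does not cover the convex relaxation that [1] solves in practice.

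In this paper, we show that the same projection satisfies, for every $L\ge1$,

$$\|h_{\zeta^\star}-h^0\|^2\le CH^2\,\frac{d\log(e+NT/d)+\log(1/\delta)}{\rho^2L},\tag{2}$$

where $C$ is universal and $\rho=1$ is the setting of (1). No tangent, curvature or identifiability condition is needed. For balanced orders, we show that no estimator improves on (2) by more than a constant factor, once $\rho^2L$ exceeds a logarithmic threshold. We also give a polynomial-time method with a finite-sample guarantee, which attains the optimal rate when the autoregressive response has bounded dynamic range.

Section II reviews earlier work and Section III fixes the model. Section IV describes the estimators, Section V states the results, and Section VI concludes. All proofs are in the appendices.

## II. Related Work

Spectral estimation for stationary graph processes is studied in [2], and its time-vertex counterpart in [3]. The periodogram variance calculations of these works give a mean squared error of order $H^2NT/L$ for complete data. This is smaller than (1), but it draws no benefit from a parametric model. Autoregressive and ARMA recursions on graphs are fitted in [4], [5]. For general VARMA models, near-parametric rates in fixed dimension are proved in [6]. To our knowledge, (1) is the only earlier finite-sample bound specific to graph ARMA spectra, and no minimax lower bound was known.

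Among works on missing data, we use the reweighted covariance estimate of [7]. Our Lemma 2 is an inequality of the sparse Hanson–Wright type [8], proved here in the form we need. Partially observed vector autoregressions are treated in [9], [10]. As in [9], we bound divergences by conditioning on the observation pattern.

Several other ideas are borrowed. The upper bound uses chaining and the Sauer–Shelah lemma [11]. General covering bounds for algebraic models are available [12], but we count level sets directly in order to obtain the ratio $NT/d$ inside the logarithm. Embedding sparse vectors in a parametric class is a known route to lower bounds for line spectra and linear recurrences [13], [14]. The new difficulty here is to place order $d$ independent peaks with a single bivariate filter that is stable at every eigenvalue of a given graph. We resolve it using restricted invertibility [15] and the classical exchange argument for D-optimal designs. Lastly, our algorithm replaces the gradient by a residual-based direction, in the spirit of GLM-tron [16]. It uses this direction in the ellipsoid method [17], as is done for variational inequalities under the Minty condition [18].

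## III. Brief Overview of Graph ARMA Spectra

Products, quotients and inequalities of vectors are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C,c>0$ are universal constants that may change between occurrences. We write $\operatorname{diag}$ for the diagonal of a matrix and $\operatorname{Diag}$ for the diagonal matrix built from a vector.

Let the graph Laplacian have eigenvalues $\lambda_1,\dots,\lambda_N$ and real orthonormal eigenvectors $U_G$. Let $U_T$ be the unitary DFT matrix, with frequencies $\omega_\tau=2\pi(\tau-1)/T$. Put $U_J=U_T\otimes U_G$ and $D=NT$. Functions on the grid $\{(\lambda_n,\omega_\tau)\}$ are identified with vectors of length $D$. A nonnegative $h$ that is even in $\omega$ is the JPSD of the real covariance matrix

$$\Sigma(h)=U_J\operatorname{Diag}(h)U_J^*.$$

A graph ARMA filter of orders $(P,K,Q,M)$ is given by real polynomials

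$$a(\lambda,z)=1+\sum_{p=1}^P\sum_{k=0}^Ka_{pk}\lambda^kz^p,\qquad b(\lambda,z)=\sum_{q=0}^Q\sum_{m=0}^Mb_{qm}\lambda^mz^q,$$

with $K=0$ if $P=0$. Its coefficient vector $\zeta$ has length $d=P(K+1)+(Q+1)(M+1)$, and its JPSD is

$$h_\zeta(\lambda_n,\omega_\tau)=\left|\frac{b(\lambda_n,e^{-\mathrm i\omega_\tau})}{a(\lambda_n,e^{-\mathrm i\omega_\tau})}\right|^2 .$$

As in the analysis of [1], the associated process has law $\mathcal N(0,\Sigma(h_\zeta))$. The filter is *stable and invertible* if neither $a(\lambda_n,\cdot)$ nor $b(\lambda_n,\cdot)$ vanishes on the closed unit disk, for any $n$.

The vectors $|a|^2$ and $|b|^2$ belong respectively to the subspaces

$$\mathcal A=\operatorname{span}\{\lambda^k\cos p\omega:\ k\le2K,\ p\le P\},\qquad \mathcal B=\operatorname{span}\{\lambda^m\cos q\omega:\ m\le2M,\ q\le Q\}$$

of $\mathbb R^D$, where all indices start at zero. Note that $\dim\mathcal A+\dim\mathcal B\le4d$. For $H>0$ and $\chi\in[2,\infty]$, define

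$$\mathcal C=\{(\alpha,\beta)\in\mathcal A\times\mathcal B:\ 1\le\alpha\le\chi,\ 0\le\beta\le\alpha\},\qquad\mathcal R=\{H\beta/\alpha:\ (\alpha,\beta)\in\mathcal C\}.$$

The set $\mathcal R$ contains every $h_\zeta\le H$ whose *dynamic range* $\max|a|^2/\min|a|^2$, taken over the grid, is at most $\chi$.

## IV. Proposed Method for Learning Rational Time-Vertex Spectra

We consider independent realizations $x^1,\dots,x^L\sim\mathcal N(0,\Sigma)$ in $\mathbb R^D$. Each entry is observed with a known probability $\rho\in(0,1]$, independently of everything else.

### A. Initial Estimation of the Spectrum

Let $u^l$ be $x^l$ with its missing entries set to zero. Put $\pi_{ii}=\rho$ and $\pi_{ij}=\rho^2$ for $i\ne j$, and define

$$\tilde\Sigma_{ij}=\frac1{L\pi_{ij}}\sum_{l=1}^Lu_i^lu_j^l,\qquad\tilde h=\operatorname{diag}(U_J^*\tilde\Sigma U_J).$$

Then $\tilde h$ is unbiased for $h^0=\operatorname{diag}(U_J^*\Sigma U_J)$, which is the JPSD whenever the process is jointly stationary. For $\rho=1$, this is the initial estimate analyzed in [1].

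### B. Computation of the Model

For a compact parameter set $\mathcal S$, the projection estimator of [1] is

$$\zeta^\star\in\arg\min_{\zeta\in\mathcal S}\|h_\zeta-\tilde h\|.\tag{3}$$

For a tractable alternative, put $y=\tilde h/H$ and associate with a candidate $h_t=\beta_t/\alpha_t$ the linear form

$$\psi_t(\alpha,\beta)=\langle h_t-y,\ \beta-h_t\alpha\rangle.$$

It vanishes at $(\alpha_t,\beta_t)$. If $y=\bar\beta/\bar\alpha$ holds exactly, then $\psi_t(\bar\alpha,\bar\beta)=-\|\sqrt{\bar\alpha}\,(h_t-y)\|^2$. The form thus separates a wrong candidate from the truth, although the squared error is not convex.

Identify $\mathcal A\times\mathcal B\subset\mathbb R^{2D}$ isometrically with $\mathbb R^{d'}$, where $2\le d'\le4d$.

**Algorithm 1** (for $\chi<\infty$).

1. Set $\eta=1/(2L(D+\|y\|_1))$. Start from the ball of radius $\chi\sqrt{2D}$ about the origin.
2. Repeat $\lceil2d'(d'+1)\log(8\chi\sqrt D/\eta)\rceil$ times, with $(\alpha_t,\beta_t)$ the center of the current ellipsoid:
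   - If the center is outside $\mathcal C$, use a violated constraint to select a half-space that contains $\mathcal C$ and has the center on its boundary.
   - Otherwise, record $h_t=\beta_t/\alpha_t$ and select $\{\psi_t\le0\}$. If $\psi_t$ vanishes identically, go to Step 3.
   - Pass to the smallest ellipsoid containing the selected half of the current one.
3. Output $\hat h=Hh_t$ for a recorded $h_t$ closest to $y$.

The output is a valid JPSD in $\mathcal R$. It need not factor as $|b/a|^2$ with the given orders, and interpolation does not require this.

### C. Estimation of Missing Observations

Let a new realization have observed part $x_o$ and missing part $x_m$. Given an estimated spectrum $h$ and a floor $h_->0$, set $\hat\Sigma=\Sigma(\max\{h,h_-\})$ and

$$\hat x_m=\hat\Sigma_{mo}\hat\Sigma_{oo}^{-1}x_o.\tag{4}$$

### D. Complexity Analysis

Given $U_G$, computing $\tilde h$ takes one joint Fourier transform and one diagonal correction per realization, for a total of $O(LNT(N+\log T))$ operations. Orthonormal bases of $\mathcal A$ and $\mathcal B$ cost $O(NTd^2)$, and each iteration costs $O(NTd)$. Algorithm 1 therefore uses

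$$O\big(NTd^3\log[\chi NTL(1+\|y\|_\infty)]\big)$$

real arithmetic operations.

## V. Sample Complexity Analysis

We first state the only condition needed for the upper bounds.

**Assumption 1.** We have $\|\Sigma\|\le H$. For every $\zeta\in\mathcal S$, the polynomial $a$ does not vanish on the grid, its dynamic range is at most $\chi$, and $h_\zeta\le H$.

The value $\chi=\infty$ is allowed. In the setting of [1], where $\mathcal S$ is compact and the denominators do not vanish, Assumption 1 merely names two constants. The process itself need not follow the model. For $\delta\in(0,1)$, put

$$\ell=\log\big(e+\min\{\chi,NT/d\}\big),\qquad\varepsilon=C_0H\sqrt{\frac{d\ell+\log(1/\delta)}{\rho^2L}},$$

where $C_0\ge1$ is a universal constant.

The initial error $\xi=\tilde h-h^0$ typically has a large norm. The following lemma shows that little of it is aligned with the model.

**Lemma 1.** *Fix $g\in[0,H]^D$ and $w\in[0,1]^D$. If $\|\Sigma\|\le H$, then with probability at least $1-\delta/2$,*

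$$|\langle\xi,w(h-g)\rangle|\le\varepsilon\|w(h-g)\|+\varepsilon^2\qquad\text{for all }h\in\mathcal R.$$

Lemma 1 is proved in Appendix A. It leads to our first main result.

**Theorem 1.** *Under Assumption 1, for every $L\ge1$, with probability at least $1-\delta$,*

$$\|h_{\zeta^\star}-h^0\|\le\min_{\zeta\in\mathcal S}\|h_\zeta-h^0\|+4\varepsilon.$$

*The analogous bound holds for the projection of $\tilde h$ onto any fixed nonempty closed subset of the closure of $\mathcal R$.*

The proof is in Appendix B. For a correctly specified model the minimum is zero, which gives (2). Compared with (1), the factor $N^2T^2/\delta$ becomes $d\ell+\log(1/\delta)$. For bounded $\chi$, the total error over all $NT$ frequencies does not grow with $N$ or $T$.

We next turn to the coefficients. Since $(a,b)$ and $(a,-b)$ generate the same law, the bound on $\|\zeta^\star-\zeta^0\|$ in [1, Theorem 1] implicitly requires identifiability. We therefore measure the distance to the set $\mathcal Z=\{\zeta\in\mathcal S:h_\zeta=h^0\}$.

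**Corollary 1.** *Suppose that Assumption 1 holds and that $\Sigma=\Sigma(h_{\zeta^0})$ for some $\zeta^0\in\mathcal S$. On the event of Theorem 1, the following hold.*

*(i) Assume, as in [1], that $\|(\partial h_\zeta/\partial\zeta)v\|\ge\Upsilon>0$ for all $\zeta\in\mathcal S$ and all unit vectors $v$. There is $r_0>0$, independent of $L,\rho,\delta$, such that $\operatorname{dist}(\zeta^\star,\mathcal Z)\le8\varepsilon/\Upsilon$ whenever $4\varepsilon<r_0$.*

*(ii) Assume $h^0\ge h_-$. For any fixed observation pattern, the estimate (4) built from $h_{\zeta^\star}$ satisfies*

$$E\,\|\hat x_m-\Sigma_{mo}\Sigma_{oo}^{-1}x_o\|^2\le\frac{H}{h_-^2}\|h_{\zeta^\star}-h^0\|^2\le\frac{16H\varepsilon^2}{h_-^2},$$

*where the expectation is over the new realization.*

The proof is also in Appendix B. For spectra between fixed positive bounds, part (ii) replaces the factor $NT$ in the squared interpolation error of [1, Theorem 2] by at most a logarithm.

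Our second main result shows that Theorem 1 is sharp.

**Theorem 2.** *Let the graph have distinct Laplacian eigenvalues, let $\delta\le1/16$, and let $\check h$ be any estimator based on the observed entries and their positions.*

*(i) Put $P_0=\min\{P,Q\}$, $K_0=\min\{K,M\}$ and $d_0=P_0K_0$. Suppose $4\le P_0<T$ and $2\le K_0<N$. For some stable and invertible graph ARMA process of orders $(P,K,Q,M)$ with $H/5\le h^0\le H$, with probability greater than $\delta$,*

$$\|\check h-h^0\|^2\ge cH^2\min\left\{d_0,\ \frac{d_0\log(eNT/d_0)+\log(1/\delta)}{\rho^2L}\right\}.$$

*(ii) Suppose $1\le Q<T/2$ and $M<N$. For some process with $a=1$ and $H/4\le h^0\le H$, with probability greater than $\delta$,*

$$\|\check h-h^0\|^2\ge cH^2\min\left\{\rho,\ \frac{Q(M+1)+\log(1/\delta)}{\rho^2L}\right\}.$$

Theorem 2 is proved in Appendix C. If $P=Q$ and $K=M$ in part (i), then $d_0\le d\le4d_0$. Hence (2) is the minimax rate over graph ARMA spectra bounded by $H$, jointly in $N,T,d,L,\rho,\delta$, as soon as

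$$\rho^2L\ge\log(eNT/d_0)+d_0^{-1}\log(1/\delta).$$

The filters in part (i) have poles near the unit circle, in agreement with the absence of $\log(NT/d)$ from Theorem 1 for bounded $\chi$.

Our last result concerns the tractable estimator.

**Theorem 3.** *If $\|\Sigma\|\le H$ and $\chi<\infty$, then with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\|\hat h-h^0\|\le(1+\sqrt\chi)\operatorname{dist}(h^0,\mathcal R)+(4+2\sqrt\chi)\,\varepsilon.$$

The proof is in Appendix D. For a correct model with bounded $\chi$, the squared error is $O\big(H^2[d+\log(1/\delta)]/(\rho^2L)\big)$. Under the conditions of Theorem 2(ii), this is optimal when $Q(M+1)$ is of order $d$ and $\rho^3L\ge d+\log(1/\delta)$.

## VI. Conclusion

We have identified the minimax rate for learning graph ARMA spectra of balanced orders from incomplete Gaussian realizations, and shown that the projection estimator attains it. For bounded dynamic range, the optimal rate is also attained in polynomial time. Whether the factor $\sqrt\chi$ in Theorem 3 can be avoided by a polynomial-time method remains open.

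## Appendix A: Proof of Lemma 1

In all the proofs except that of Corollary 1, we rescale so that $H=1$. We write $\nu=\rho^2L$. Other symbols introduced in an appendix are local to it.

**Lemma 2.** *If $f\in\mathbb R^D$ and $\|f\|_\infty\le\nu/10$, then $\log Ee^{\langle f,\xi\rangle}\le74\|f\|^2/\nu$.*

*Proof.* Put $G=L^{-1}\operatorname{Re}(U_J\operatorname{Diag}(f)U_J^*)$. This matrix is real and symmetric, with $\|G\|\le\rho^2/10$ and $\|G\|_F\le\|f\|/L$. Let $W_{ij}=G_{ij}/\pi_{ij}$, so that

$$W=\rho^{-2}G-(\rho^{-2}-\rho^{-1})\operatorname{Diag}(\operatorname{diag}G).$$

Then $\|W\|\le1/5$, and $v:=\sum_{i,j}\pi_{ij}W_{ij}^2\le\|f\|^2/(\rho L)^2$.

Let $\gamma_i\in\{0,1\}$ be the observation indicators of one realization $x$, and let $\Pi=\operatorname{Diag}(\gamma)$. The variable $\langle f,\xi\rangle$ is a sum of $L$ independent copies of $X-EX$, where $X=x^\top\Pi W\Pi x$. It suffices to prove $\log Ee^{X-EX}\le74v$.

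The eigenvalues of $\Sigma^{1/2}\Pi W\Pi\Sigma^{1/2}$ lie in $[-1/5,1/5]$. On this interval, $-\frac12\log(1-2t)\le t+2t^2$. Integrating over $x$ therefore gives

$$E[e^X\mid\gamma]\le e^{F+2Z},\qquad F=\sum_{i,j}\gamma_i\gamma_jW_{ij}\Sigma_{ij},\qquad Z=\sum_{i,j}\gamma_i\gamma_jW_{ij}^2,$$

with $EF=EX$ and $EZ=v$.

Set $t_{ii}=1$, $t_{ij}=2\gamma_j$ for $j<i$, and $t_{ij}=2\rho$ for $j>i$. Then

$$F-EF=\sum_i(\gamma_i-\rho)c_i,\qquad c_i=\sum_jW_{ij}\Sigma_{ij}t_{ij},$$

and $c_i$ depends only on $\gamma_1,\dots,\gamma_{i-1}$. The rows of $\Sigma$ have norm at most $1$, so $c_i^2\le\sum_jW_{ij}^2t_{ij}^2\le4/25$. Put $Y=\rho\sum_{i,j}W_{ij}^2t_{ij}^2$, for which $Y\ge\rho\sum_ic_i^2$ and $EY\le4v$.

Since $e^t\le1+t+t^2$ on $[-1,1]$, the conditional mean of $e^{2c_i(\gamma_i-\rho)}$ given the earlier indicators is at most $e^{4\rho c_i^2}$. Iterating gives

$$Ee^{2(F-EF)-4Y}\le1.\tag{5}$$

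The variable $\Phi=4(Y+Z)$ is a polynomial of degree at most two in $\gamma$, with nonnegative coefficients. Changing one $\gamma_i$ changes it by at most $4(4/25+2/25)<1$. For $t\in[0,1]$, consider the law of $\gamma$ tilted by $e^{t\Phi}$. Under this law, the probability that $\gamma_i=1$, given the other indicators, is at most $e\rho$. The tilted mean of $\Phi$ is thus at most $e^2E\Phi\le20e^2v$.

This tilted mean is the derivative of $\log Ee^{t\Phi}$, so $\log Ee^\Phi\le20e^2v$. By (5) and Cauchy–Schwarz,

$$Ee^{X-EX}\le\big(Ee^{2(F-EF)-4Y}\big)^{1/2}\big(Ee^{\Phi}\big)^{1/2}\le e^{10e^2v}\le e^{74v}.\qquad\blacksquare$$

Now put $r^2=(d\ell+\log(1/\delta))/\nu$ and $\|f\|_\diamond=\max\{\|f\|/r,\|f\|_\infty\}$. The space $\mathcal W=\{w(\beta-g\alpha):\alpha\in\mathcal A,\ \beta\in\mathcal B\}$ has dimension at most $4d$. Every vector $w(h-g)$ with $h\in\mathcal R$ lies in the cone

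$$\mathcal K=\{F/\alpha:\ F\in\mathcal W,\ \alpha\in\mathcal A,\ 1\le\alpha\le\chi\}.$$

Let $\mathcal K_1=\{f\in\mathcal K:\|f\|_\diamond\le1\}$.

**Lemma 3.** *For $0<\eta\le1$, the set $\mathcal K_1$ is a union of at most $\exp\{Cd(\ell+\log(1/\eta))\}$ sets of $\diamond$-diameter at most $4\eta$.*

*Proof.* We give two covers, one for each term of the minimum in $\ell$.

Let $\Theta$ consist of the multiples of $\eta$ in $[-1,1]$, the multiples of $\eta r/\sqrt D$ in $[-r/\sqrt d,r/\sqrt d]$, and the points $\pm r/\sqrt d$. Then $|\Theta|\le C(1+\sqrt{D/d})/\eta$. Classify each $f=F/\alpha\in\mathcal K_1$ by the set of pairs $(i,t)$ with $t\in\Theta$ and $f_i>t$.

The condition $f_i>t$ is the homogeneous linear inequality $F_i-t\alpha_i>0$ in at most $8d$ unknowns. By the Sauer–Shelah lemma, there are at most $(e+eD|\Theta|/(8d))^{8d}$ classes.

Within a class, the set $I=\{i:f_i\notin(-r/\sqrt d,r/\sqrt d]\}$ is fixed, and $|I|\le d$ because $\|f\|\le r$. Two members of a class differ by at most $\eta$ in every coordinate, and by at most $\eta r/\sqrt D$ in every coordinate outside $I$. Subdivide each class using a cover of the radius-$r$ ball of $\mathbb R^I$ by at most $(3/\eta)^d$ balls of radius $\eta r$. The pieces have diameter at most $3\eta$, and the logarithm of their number is at most $Cd[\log(e+D/d)+\log(1/\eta)]$.

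Next let $\chi<\infty$. For $f=F/\alpha$ and $f'=F'/\alpha'$ in $\mathcal K_1$, we have $\|F\|_\diamond\le\chi$ and

$$\|f-f'\|_\diamond=\left\|\frac{F-F'}{\alpha}+f'\,\frac{\alpha'-\alpha}{\alpha}\right\|_\diamond\le\|F-F'\|_\diamond+\|\alpha-\alpha'\|_\infty.$$

Cover the radius-$\chi$ balls of $(\mathcal W,\|\cdot\|_\diamond)$ and $(\mathcal A,\|\cdot\|_\infty)$ by balls of radius $\eta$. This gives at most $(3\chi/\eta)^{8d}$ pieces of diameter at most $4\eta$. ∎

*Proof of Lemma 1.* Apply Lemma 2 to $\pm\nu f/(10\|f\|_\diamond)$. Markov's inequality gives, for fixed $f$ and $v>0$,

$$\Pr\{|\langle f,\xi\rangle|>10\|f\|_\diamond(r^2+v/\nu)\}\le2e^{-v}.\tag{6}$$

By Lemma 3, there are $2^{-k}$-nets $\mathcal N_k$ of $\mathcal K_1$ with $\mathcal N_0=\{0\}$ and $\log|\mathcal N_k|\le Cd(\ell+k)$. For $k\ge1$, apply (6) to all differences between $\mathcal N_k$ and $\mathcal N_{k-1}$, with

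$$v_k=\log\big(2^{k+2}|\mathcal N_k||\mathcal N_{k-1}|/\delta\big)\le Ck\nu r^2.$$

The total failure probability is at most $\delta/2$. Every $f\in\mathcal K_1$ is a convergent sum of such differences, the $k$-th having norm at most $3\cdot2^{-k}$. Outside the failure event,

$$\sup_{f\in\mathcal K_1}|\langle f,\xi\rangle|\le\sum_{k\ge1}30\cdot2^{-k}(r^2+v_k/\nu)\le C_0r^2.$$

By homogeneity, $|\langle f,\xi\rangle|\le C_0r\|f\|+C_0r^2\|f\|_\infty$ on all of $\mathcal K$. The lemma follows because $\varepsilon=C_0r$, $C_0\ge1$ and $\|w(h-g)\|_\infty\le1$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Apply Lemma 1 with $g=h^0\in[0,1]^D$ and $w=1$. By continuity, its conclusion extends to the closure of $\mathcal R$.

Let $h,h'$ lie in this closure, with $\|h-\tilde h\|\le\|h'-\tilde h\|$. Put $\Delta=\|h-h^0\|$ and $\Delta'=\|h'-h^0\|$. Expanding the squares gives

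$$\Delta^2\le\Delta'^2+2\langle\xi,h-h^0\rangle-2\langle\xi,h'-h^0\rangle\le\Delta'^2+2\varepsilon(\Delta+\Delta')+4\varepsilon^2.$$

Thus $(\Delta-\varepsilon)^2\le(\Delta'+\varepsilon)^2+4\varepsilon^2$, and so

$$\|h-\tilde h\|\le\|h'-\tilde h\|\quad\Longrightarrow\quad\|h-h^0\|\le\|h'-h^0\|+4\varepsilon.\tag{7}$$

Take $h$ to be the projection of $\tilde h$, and $h'$ a point of the model closest to $h^0$. ∎

*Proof of Corollary 1.* (i) The map $\zeta\mapsto h_\zeta$ is smooth on a neighborhood of the compact set $\mathcal S$. By Taylor's theorem, there is $t>0$ such that

$$\|h_\zeta-h^0\|\ge\tfrac12\Upsilon\|\zeta-\zeta'\|\qquad\text{whenever }\zeta'\in\mathcal Z,\ \|\zeta-\zeta'\|\le t.$$

Let $r_0>0$ be the minimum of $\|h_\zeta-h^0\|$ on the compact set $\{\zeta\in\mathcal S:\operatorname{dist}(\zeta,\mathcal Z)\ge t\}$, with $r_0=\infty$ if that set is empty. If $4\varepsilon<r_0$, then $\zeta^\star$ is within $t$ of $\mathcal Z$, and the claim follows.

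(ii) Put $\hat V=\hat\Sigma_{mo}\hat\Sigma_{oo}^{-1}$, $V=\Sigma_{mo}\Sigma_{oo}^{-1}$ and $S=[-\hat V\ \ I]$, with the observed coordinates listed first. The matrix $S\hat\Sigma S^\top$ is a Schur complement of $\hat\Sigma$. Hence $h_-SS^\top\preceq S\hat\Sigma S^\top\preceq HI$, which gives $\|S\|^2\le H/h_-$.

Let the subscript $\cdot\,o$ select the observed columns. Then $S\hat\Sigma_{\cdot o}=0$ and $S\Sigma_{\cdot o}=(V-\hat V)\Sigma_{oo}$. Therefore

$$E\|(V-\hat V)x_o\|^2=\|S(\Sigma-\hat\Sigma)_{\cdot o}\Sigma_{oo}^{-1/2}\|_F^2\le\frac H{h_-^2}\|\Sigma-\hat\Sigma\|_F^2.$$

Finally, $\|\Sigma-\hat\Sigma\|_F=\|\max\{h_{\zeta^\star},h_-\}-h^0\|\le\|h_{\zeta^\star}-h^0\|$. ∎

## Appendix C: Proof of Theorem 2

### 1) Reduction to testing

We use two standard inequalities [19]. If $J$ laws have pairwise Kullback–Leibler divergences at most $\kappa$, then every test has maximal error probability at least $1-(\kappa+\log2)/\log J$. For any two of the laws, it is also at least $e^{-\kappa}/4$.

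Put $u=\max\{\log J,\log(1/\delta)\}$. Apply the first inequality when $J\ge1/\delta\ge16$, and the second otherwise. This gives the following statement.

**(T)** *If $J\ge2$ spectra are pairwise at distance at least $\Delta$, and their data laws have pairwise divergences at most $u/4$, then under one of them $\|\check h-h^0\|\ge\Delta/2$ with probability greater than $\delta$.*

Call $\sum_\tau h(\lambda_n,\omega_\tau)$ the $n$-th row sum of $h$. Let $h,h'$ be spectra with values in $[1/4,1]$, and let $v$ be any vector with the same row sums as $h-h'$. We claim that the data laws satisfy

$$\mathrm{KL}\le8L\big(\rho^2\|h-h'\|^2+\rho\|v\|^2\big).\tag{8}$$

For centered Gaussians with covariances $S,S'\succeq I/4$, the two directed divergences sum to

$$\tfrac12\operatorname{tr}\big[S^{-1}(S-S')S'^{-1}(S-S')\big]\le8\|S-S'\|_F^2.$$

Apply this to the observed submatrices and average over the observation pattern. With $\Gamma=\Sigma(h)-\Sigma(h')$, we obtain $\mathrm{KL}\le8L(\rho^2\|\Gamma\|_F^2+\rho\|\operatorname{diag}\Gamma\|^2)$. The diagonal entry of $\Gamma$ at node $i$ and any time is

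$$\frac1T\sum_n(U_G)_{in}^2\sum_\tau(h-h')(\lambda_n,\omega_\tau).$$

It depends only on the row sums. Hence $\|\operatorname{diag}\Gamma\|\le\|U_J\operatorname{Diag}(v)U_J^*\|_F=\|v\|$, which proves (8).

### 2) Two auxiliary lemmas

Call a real polynomial $R(\lambda,x)=x^r+\sum_{j<r}c_j(\lambda)x^j$ *admissible* if $R(\lambda_n,\cdot)$ has $r$ distinct roots in $(-1,1)$ for every $n$. Let $Z(R)=\{(n,\tau):R(\lambda_n,\cos\omega_\tau)=0\}$.

**Lemma 4.** *Let $R$ be admissible, of degree at most $k$ in $\lambda$, and let $\mu>-1$. Then $1+\mu\mathbf 1_{Z(R)}$ is a limit of spectra of stable and invertible filters of orders $(2r,k,2r,k)$.*

*Proof.* The polynomial $\phi(\lambda,z)=(2z)^rR(\lambda,(z+z^{-1})/2)$ satisfies $\phi(\lambda,0)=1$. For each $n$, its $2r$ roots in $z$ are simple and lie on the unit circle. Put $\theta=\sqrt{1+\mu}$. For small $t>0$, the filter

$$a(\lambda,z)=\phi(\lambda,(1-t)z),\qquad b(\lambda,z)=\phi(\lambda,(1-\theta t)z)$$

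is stable and invertible. As $t\downarrow0$, the ratio $b/a$ tends to $1$ outside $Z(R)$. On $Z(R)$ it tends to $\theta$, because the roots are simple. ∎

**Lemma 5.** *Let $1\le K_0<N$. For some $k$ with $K_0/128\le k\le K_0$, there are distinct indices $n_1,\dots,n_k$ and polynomials $w_1,\dots,w_k$ of degree at most $K_0$ such that*

$$w_i(\lambda_{n_j})=\mathbf 1\{i=j\},\qquad w_i(\lambda_n)\ge0,\qquad\sum_iw_i(\lambda_n)\le1\quad\text{for all }n.$$

*Proof.* If $K_0<64$, take $k=1$ and $w_1=1$. Otherwise, let $k=\lfloor K_0/64\rfloor$, $s=4k$ and $\varphi(\lambda)=(1,\lambda,\dots,\lambda^{s-1})^\top$.

Choose eigenvalues $t_1,\dots,t_{2s}$, with repetitions allowed, that maximize the determinant of $S=\sum_j\varphi(t_j)\varphi(t_j)^\top$. The maximum is positive because $s\le N$. Put $v(\lambda)=S^{-1/2}\varphi(\lambda)$ and $v_j=v(t_j)$, so that $\sum_jv_jv_j^\top=I_s$. Replacing $t_j$ by $\lambda_n$ cannot increase the determinant, so

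$$(1+\|v(\lambda_n)\|^2)(1-\|v_j\|^2)+\langle v(\lambda_n),v_j\rangle^2\le1.$$

Summing over $j$ gives $s+(s+1)\|v(\lambda_n)\|^2\le2s$. Hence $\|v(\lambda_n)\|\le1$ for all $n$.

We use the following case of [15, Theorem 2]. If $\sum_{j=1}^mv_jv_j^\top=I_s$ and $0<\epsilon<1$, then some $\lfloor\epsilon^2s\rfloor$ of the vectors have a Gram matrix with least eigenvalue at least $(1-\epsilon)^2s/m$. Taking $\epsilon=1/2$ and $m=2s$ yields a matrix $V=[v(\lambda_{n_1})\ \cdots\ v(\lambda_{n_k})]$ with $V^\top V\succeq I/8$.

The entries $p_i(\lambda)$ of $(V^\top V)^{-1}V^\top v(\lambda)$ are polynomials of degree less than $s$, with $p_i(\lambda_{n_j})=\mathbf 1\{i=j\}$. Their sum of squares $\Lambda=\sum_ip_i^2$ is at most $8$ at every eigenvalue. Set

$$w_i=p_i^2\left(\frac{8-\Lambda}{7}\right)^7.$$

These polynomials have degree at most $16s\le K_0$, are nonnegative at the eigenvalues, and take the required values at the $\lambda_{n_j}$. At every eigenvalue, their sum $\Lambda((8-\Lambda)/7)^7$ is at most $1$ by the arithmetic–geometric mean inequality. ∎

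### 3) Proof of part (i)

Let $r=\lfloor P_0/4\rfloor$ and $0<\mu\le1/2$. The number of grid frequencies in $(0,\pi)$ is $F=\lfloor(T-1)/2\rfloor\ge\max\{2r,T/4\}$. We construct two families of spectra $h_\sigma$, each indexed by words $\sigma\in\{1,\dots,B\}^s$ with $s=rk$.

*Peaks that move along the graph frequency.* Let $k=\lfloor K_0/2\rfloor$ and $B=\lfloor N/k\rfloor\ge\max\{2,N/K_0\}$. Fix $k$ disjoint blocks of $B$ eigenvalues. Fix also $2r$ distinct grid frequencies in $(0,\pi)$, with cosines $x_1^\pm,\dots,x_r^\pm$. For each $j\le r$, the word $\sigma$ selects a set $S_j$ containing one eigenvalue from each block. Define

$$R^\pm(\lambda,x)=\prod_{j}(x-x_j^\pm)+\eta\sum_{j}\ \prod_{\lambda'\in S_j}(\lambda-\lambda')\prod_{i\ne j}(x-x_i^\pm).$$

For small $\eta>0$, both polynomials are admissible, and the only grid cosines at which $R^\pm$ can vanish are the $x_j^\pm$. Moreover, $R^\pm(\lambda_n,x_j^\pm)=0$ exactly when $\lambda_n\in S_j$. The sets $Z(R^+)$ and $Z(R^-)$ are thus disjoint and have equally many points in each row. Put

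$$h_\sigma=\tfrac12\big(1+\mu\mathbf 1_{Z(R^+)}\big)\big(1-\mu\mathbf 1_{Z(R^-)}\big).$$

All row sums equal $T/2$. Multiplying two filters from Lemma 4 and rescaling the numerator shows that $h_\sigma$ is a limit of stable and invertible spectra of orders $(4r,2k,4r,2k)$.

*Peaks that move along the time frequency.* Take $k$, $n_i$ and $w_i$ from Lemma 5, and let $B=\lfloor F/r\rfloor\ge\max\{2,T/(2P_0)\}$. Fix $r$ disjoint blocks of $B$ consecutive grid frequencies in $(0,\pi)$. For each $i\le k$, the word $\sigma$ selects one frequency from each block. Let $R_i(x)$ be the monic polynomial whose roots are their cosines, and let $R_0$ be any fixed polynomial of this form. Define

$$R(\lambda,x)=\Big(1-\sum_{i=1}^kw_i(\lambda)\Big)R_0(x)+\sum_{i=1}^kw_i(\lambda)R_i(x)+\eta\prod_{i=1}^k(\lambda-\lambda_{n_i}).$$

Choose $r+1$ points of $(-1,1)$ that separate and enclose the $r$ blocks of cosines. At these points, $R_0,\dots,R_k$ all have the same strictly alternating signs, and so does every convex combination of them. Hence $R$ is admissible for small $\eta>0$.

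We have $R(\lambda_{n_i},\cdot)=R_i$. By excluding finitely many values of $\eta$, we ensure that $R$ has no grid zeros in the other rows. Thus $Z(R)$ consists of the selected points and their mirror images. Put $h_\sigma=\frac12(1+\mu\mathbf 1_{Z(R)})$. Its row sums do not depend on $\sigma$, and Lemma 4 applies with orders $(2r,K_0,2r,K_0)$.

*Separation and divergence.* In both families, $1/4\le h_\sigma\le3/4$ and $s\ge cd_0$. With $\operatorname{Ham}$ the Hamming distance,

$$\mu^2\operatorname{Ham}(\sigma,\sigma')\le\|h_\sigma-h_{\sigma'}\|^2\le2\mu^2\operatorname{Ham}(\sigma,\sigma').$$

The product of the two alphabet sizes is at least $\max\{4,NT/(2d_0)\}$. We keep the family with the larger alphabet, for which $s\log B\ge cd_0\log(eNT/d_0)$.

Let $X$ count the agreements of a uniformly random word with a fixed one. Since $2-1/B\le B^{2/3}$ for integers $B\ge2$,

$$\Pr\{X>3s/4\}\le B^{-3s/4}EB^X=B^{-3s/4}(2-1/B)^s\le B^{-s/12}.$$

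Greedy selection therefore gives $J\ge B^{s/12}>1$ words at pairwise Hamming distance at least $s/4$.

Choose $\mu^2=\min\{1/4,\ u/(128\nu s)\}$. By (8) with $v=0$, the pairwise divergences are at most $16\nu\mu^2s\le u/8$. The squared distances are at least $\mu^2s/4$.

Replace these finitely many spectra by sufficiently close stable and invertible graph ARMA spectra. By continuity, the replacements take values in $[1/5,1]$, have divergences at most $u/4$, and have squared distances at least $\mu^2s/8$. By (T), under one of them the squared error is at least

$$\mu^2s/32\ge c\min\{s,\ u/\nu\}$$

with probability greater than $\delta$. Since $s\ge cd_0$ and $u\ge c[d_0\log(eNT/d_0)+\log(1/\delta)]$, part (i) follows. ∎

### 4) Proof of part (ii)

The grid functions $f=\sum_{q=1}^Q\sum_{m=0}^Mf_{qm}\lambda^me^{-\mathrm i\omega q}$ with real coefficients form a real vector space of dimension $s=Q(M+1)$. Since $T>2Q$, both $f$ and $f^2$ have zero row sums. In particular, $\|\operatorname{Re}f\|=\|f\|/\sqrt2$.

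Let $\mu^2\le\rho/16$. By volume comparison, the radius-$\mu$ ball of this space contains $J=2^s$ points at pairwise distance at least $\mu/2$. The moving average spectra $h_f=\frac12|1+f|^2$ take values in $[1/4,1]$, and

$$h_f-h_{f'}=\operatorname{Re}(f-f')+v,\qquad v=\tfrac12(|f|^2-|f'|^2),\qquad\|v\|\le\mu\|f-f'\|.$$

Hence $\mu/5\le\|h_f-h_{f'}\|\le2\mu$ and $\|v\|\le2\mu^2$. By (8), the divergences are at most $32L(\rho^2\mu^2+\rho\mu^4)\le64\nu\mu^2$. Take $\mu^2=\min\{\rho/16,\ u/(256\nu)\}$ and apply (T). ∎

## Appendix D: Proof of Theorem 3

Fix $\bar\theta=(\bar\alpha,\bar\beta)\in\mathcal C$ such that $\bar h=\bar\beta/\bar\alpha$ attains $\Delta=\operatorname{dist}(h^0,\mathcal R)$. We first show that some recorded candidate satisfies

$$\langle h_t-y,\ \bar\alpha(h_t-\bar h)\rangle=-\psi_t(\bar\theta)\le\chi/L.\tag{9}$$

This is immediate if the algorithm stops with $\psi_t\equiv0$, so suppose that all iterations are performed.

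The convex set $\mathcal C$ lies in the initial ball. It also contains the ball of radius $1/4$ about the pair of constant vectors $(3/2,3/4)$. Its subset $(1-\eta)\bar\theta+\eta\,\mathcal C$ therefore contains a ball of radius $\eta/4$. Each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2(d'+1))}$ [17], so the final ellipsoid has smaller volume than that ball.

It follows that some point $(1-\eta)\bar\theta+\eta\theta$, with $\theta\in\mathcal C$, is discarded at some iteration $t$. This point lies in $\mathcal C$, so the cut was made by $\psi_t$, and $(1-\eta)\psi_t(\bar\theta)+\eta\psi_t(\theta)>0$. Since $|\beta-h_t\alpha|\le\chi$ on $\mathcal C$ and $\eta\le1/2$,

$$-\psi_t(\bar\theta)\le2\eta\chi\|h_t-y\|_1\le\chi/L.$$

This proves (9).

Put $w=\bar\alpha/\chi$, so that $1/\chi\le w\le1$. Apply Lemma 1 to the two deterministic pairs $(\bar h,w)$ and $(h^0,1)$. Both conclusions hold with probability at least $1-\delta$.

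Let $f=h_t-\bar h$ and $x=\|\sqrt wf\|$, and note that $\|wf\|\le x$. Using (9) and $1/L\le\varepsilon^2$,

$$x^2=\langle h_t-y,wf\rangle+\langle\xi,wf\rangle+\langle h^0-\bar h,wf\rangle\le2\varepsilon^2+(\varepsilon+\Delta)x.$$

Hence $x\le\Delta+2\varepsilon$, and

$$\|h_t-h^0\|\le\Delta+\sqrt\chi\,(\Delta+2\varepsilon).$$

The output is at least as close to $y=\tilde h$ as $h_t$ is. By (7), its error exceeds that of $h_t$ by at most $4\varepsilon$. ∎
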